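\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\hd}{\textsc{WoodelfHD}}
\newcommand{\ps}{\textsc{PeelSHAP}}

\title{Exact Background SHAP at Any Depth\\ for Trained Trees on Weakly Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Background SHAP explains $n$ predictions of a tree ensemble against $m$ background rows. Known exact algorithms either take time nearly proportional to $nm$ on deep trees or pay a factor exponential in the depth. Wettenstein, Nadel and Boker asked for an algorithm that is linear in $n+m$ and polynomial in the depth. For arbitrary inputs this would refute the Orthogonal Vectors conjecture.

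We give such an algorithm for trees with well-populated leaves on weakly dependent data. We assume that the rows are independent and that the features satisfy a H\"older-type inequality with fixed constants. Examples are independent features and Gaussian copulas whose correlation matrix has bounded top eigenvalue. Two bounds then hold with high probability for all ensembles simultaneously, so the model may be fitted to the background by any procedure. If every leaf holds a $\rho$ fraction of the background, the time is linear in $n+m$ and polynomial in $1/\rho$ and the model size. If every leaf merely holds one background row, and there are polynomially many features, the time is $(n+m)^{2-\delta}$ times a polynomial in the model size, with $\delta>0$ independent of the depth.

The second bound rests on a structural property that nonempty leaves force on decision patterns, and on a new deterministic algorithm for counting disjoint sets with this property.
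\end{abstract}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Time per leaf & Assumptions\\
\midrule
Interventional TreeSHAP \cite{lundberg} & $nm$ & none\\
\hd{} \cite{hd} & $N+2^D$ & none\\
Sparse factorization \cite{almanli,ye} & $N\cdot 2^{0.264D}$ & none\\
Polynomial method \cite{cw} & $N^{2-1/O(\log(2+D/\log N))}$ & none\\
\midrule
Theorem~\ref{thm:lin} & $N\cdot\poly(1/\rho)$ & weak dependence, leaves hold $\ge\rho m$ rows\\
Theorem~\ref{thm:sub} & $N^{2-\delta}$, $\delta$ independent of $D$ & weak dependence, leaves hold $\ge1$ row\\
\bottomrule
\end{tabular}
\caption{Exact Background SHAP with $N=n+m$, omitting logarithms and factors polynomial in the depth $D$. The third and fourth rows are Orthogonal Vectors methods applied through Lemma~\ref{lem:red}.}
\label{tab}
\end{table}

\section{Introduction}

Background SHAP, also called interventional SHAP, attributes a prediction to the features by replacing absent features with values from a background dataset. For tree ensembles it can be computed exactly by treating each pair of an explained row (a \emph{consumer}) and a background row separately \cite{lundberg}. This costs $nm$ traversals, so users usually subsample or compress the background \cite{cte} and give up exactness.

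\textsc{PLTreeSHAP} \cite{zern} and \textsc{Woodelf} \cite{woodelf} replace $nm$ by $n+m$ at the price of a term of order $3^D$. \hd{} \cite{hd} lowers that term to $2^D$ with a Strassen-like multiplication. Its authors close by asking for an algorithm linear in $n+m$ and polynomial in $D$, or for a lower bound that excludes one.

At each leaf the task amounts to counting disjoint pairs of sets, which is the counting version of Orthogonal Vectors (OV). The known algorithms for this problem are either exponential in $D$ \cite{almanli,ye,yao} or lose their polynomial saving once $D/\log N$ is unbounded \cite{awy,cw}. Random inputs do not obviously help. Truly subquadratic algorithms are known for each fixed density \cite{kw,dlw}, but at the hardest density the best known saving also tends to zero as the dimension grows \cite{aaz}.

The hard instances ignore the fact that a tree is fitted to data. A training procedure that splits only when both sides are nonempty leaves a training row in every leaf, and a minimum leaf size is a standard parameter. We show that, under weak dependence between features, this fact removes the dependence of the exponent on the depth.

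\subsection{Our Contributions}

We write $f$ for the number of features, $T$ for the number of trees, $L$ for the largest number of leaves in a tree, $D$ for the largest number of splits on a path, and $N=n+m$. Logarithms are binary. We work on a word RAM with unit-cost comparisons of feature values and unit-cost arithmetic on leaf weights and attributions. Reading the input and initializing the output are not charged.

\begin{definition}[Decoupled data]\label{def:dec}
Let $\kappa,\Gamma\ge1$. A dataset in $\mathbb R^f$ is \emph{$(\kappa,\Gamma)$-decoupled} if its rows are independent and there are probability measures $\pi_1,\dots,\pi_f$ on $\mathbb R$ such that every row $y$ satisfies
\[
\E\prod_{j=1}^f g_j(y_j)\le\Gamma\prod_{j=1}^f\Bigl(\int g_j^\kappa\,d\pi_j\Bigr)^{1/\kappa}
\]
for all bounded measurable functions $g_j\ge0$.
\end{definition}

Independent features with arbitrary marginals give $\kappa=\Gamma=1$. We also have $\Gamma=1$ in two dependent cases:
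\begin{itemize}
\item each feature is a function of its own coordinate of a Gaussian vector whose correlation matrix has top eigenvalue at most $\kappa$ \cite[Theorem 1]{cdp};
\item the features are functions of independent latent variables, each of which affects at most $\kappa$ features \cite{finner}.
\end{itemize}
Reweighting a row's law by a density bounded by $\Gamma'$ multiplies $\Gamma$ by at most $\Gamma'$. This covers selection on an event of probability $1/\Gamma'$ and bounded shift between consumers and background.

Our algorithm, \ps, is deterministic and exact on every input, and it needs none of these parameters. Only its running time depends on them. In the next two theorems the $N$ consumer and background rows together form a $(\kappa,\Gamma)$-decoupled dataset, and the ensemble may depend on all of these rows.

\begin{theorem}[Linear time]\label{thm:lin}
Fix $\rho,\eta\in(0,1]$. With probability at least $1-\eta$ over the data, on every ensemble in which each leaf contains at least $\rho m$ background rows, \ps{} computes all Background SHAP values in time
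\[
(n+m)\cdot TL\cdot\poly(D)\cdot\Gamma\,(41\Gamma/\rho)^{2^\kappa-1}\log\frac{2f}{\rho\eta}.
\]
\end{theorem}

For independent features the overhead is essentially $1/\rho$, whatever the depth. A complete tree with equally populated leaves has $1/\rho=2^D$, but in a long unbalanced tree $1/\rho$ can be as small as $D+1$.

Theorem~\ref{thm:lin} gives no saving when a leaf is tiny. Our main result covers that case, including fully grown trees.

\begin{theorem}[Truly subquadratic time]\label{thm:sub}
Suppose that $f,\Gamma\le N^\gamma$, where $\gamma\ge1$. With probability at least $1-1/N$ over the data, on every ensemble in which each leaf contains at least one background row, \ps{} computes all Background SHAP values in time
\[
N^{2-1/O(\log(2\kappa\gamma))}\cdot TL\cdot\poly(D,\log N).
\]
\end{theorem}

Under the OV conjecture, the saving in Theorem~\ref{thm:sub} must tend to zero as $\kappa\gamma$ grows (Proposition~\ref{prop:ov}). Section~\ref{sec:more} also gives two truly subquadratic bounds with no distributional or leaf-size assumption. One is for exact SHAP on logarithmically sparse rows. The other is for Banzhaf values of arbitrary rows to any fixed inverse-polynomial precision.

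\subsection{Key Ideas}

\begin{enumerate}
\item We describe a row at a leaf by the set of path features on which it goes the wrong way. The cost is governed by these sets and not by the length of the path.
\item The Strassen-like step of \cite{hd} splits a dense problem into two halves. We use a different two-term identity on the rows actually present. Its second subproblem keeps only the rows that violate one feature, and we choose the rarest feature.
\item This recursion branches little if every $j$ features include one that is violated by an $O(\log N)/j$ fraction of the rows, in every large subpopulation. We call this property \emph{thinness}. The recursion then reduces the problem to logarithmic dimension.
\item Nonempty leaves force thinness. Among any $j$ splits on a path, the upper half are passed by at least $j/2$ background rows, because that many leaves hang below them. On weakly dependent data, these rows certify that the upper splits are seldom violated.
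\end{enumerate}

Several ingredients are taken from earlier work. The routine for logarithmic dimension is the method of Chan and Williams \cite{cw}, which we rederive to obtain one count per row. Inclusion--exclusion over small sets is due to Bj\"orklund et al.\ \cite{bhkk}. Splitting on rare coordinates appears in \cite{gikw,chan}, and uniform bounds over adaptively grown trees appear in \cite{ww}. For sparse OV, Chen and Wang \cite{chenwang} give additive approximations. The contributions here are the thinness property, the exact algorithm that exploits it, and the proof that trained trees have it.

\section{From Decision Patterns to Disjoint Sets}\label{sec:red}

Each internal node tests $y_j<\theta$ for some feature $j$ and threshold $\theta$. Fix a leaf $l$ with weight $\omega_l$. A row \emph{violates} a node on the path to $l$ if that node's test sends it off the path. Otherwise it \emph{passes} the node. The violating values form a half-line.

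\begin{definition}[Violation set]
The set $V_l(y)$ consists of the features $j$ such that $y$ violates some node on the path to $l$ that tests $j$.
\end{definition}

These are the zero bits of the unique-features decision pattern of \cite{hd}. For a consumer $x$ and a background row $z$, consider the game that assigns to a coalition $S$ the model's output on the row equal to $x$ on $S$ and to $z$ elsewhere. The Background SHAP value $\phi_i(x)$ is the Shapley value of feature $i$ in this game, averaged over $z$.

Given lists $X$ and $Z$ of sets, \emph{disjoint counting} asks, for each $A\in X$, how many $B\in Z$ are disjoint from $A$.

\begin{lemma}\label{lem:red}
The contribution of a leaf to all Background SHAP values is obtained from at most $(D+1)^2$ instances of disjoint counting and $N\poly(D)$ further operations. In each instance, $X$ lists the consumers' violation sets and $Z$ is a sublist of the background's violation sets.
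\end{lemma}

\begin{proof}
Put $A=V_l(x)$, $B=V_l(z)$, $a=|A|$ and $b=|B|$. The hybrid row reaches $l$ exactly when $B\subseteq S$ and $A\cap S=\emptyset$. If $A\cap B\ne\emptyset$, this never happens. Otherwise, counting orderings of $A\cup B$ gives the known values \cite{lundberg,woodelf}
\begin{equation}\label{eq:shap}
\omega_l\,\frac{(b-1)!\,a!}{(a+b)!}\quad(i\in B),\qquad
-\omega_l\,\frac{(a-1)!\,b!}{(a+b)!}\quad(i\in A),
\end{equation}
and zero for all other features. To sum these over $z$, it suffices to count the sets $B$ disjoint from $A$ in two kinds of sublists: those with $|B|=b$, and those with $|B|=b$ and $i\in B$. There are at most $D+1$ values of $b$ and $D$ values of $i$.
\end{proof}

The same argument handles Banzhaf values. It also handles pairwise interaction values, using sublists indexed by two features.

\section{Multiplication by Peeling}\label{sec:peel}

In this section $X$ and $Z$ are arbitrary lists of at most $N$ sets in total, over a universe of at most $D$ elements. We begin with a simple routine for small sets.

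\begin{lemma}[After \cite{bhkk}]\label{lem:subset}
Disjoint counting can be solved in time $O\bigl(D\sum_{A}\min\{2^{|A|},N\}\bigr)$, where $A$ ranges over both lists.
\end{lemma}

\begin{proof}
Compare each set with $2^{|A|}>N$ directly with the whole opposite list. For the remaining sets of $Z$, enumerate their subsets and store in a trie the number $t(S)$ of them that contain $S$. For each remaining $A\in X$, the number of these sets disjoint from $A$ is $\sum_{S\subseteq A}(-1)^{|S|}t(S)$.
\end{proof}

This routine gives no saving on sets with more than $\log N$ elements. For those we use the following property.

\begin{definition}[Thin list]
A list of sets is \emph{$w$-thin} if, for every nonempty set $J$ of elements and every sublist $Y$ with $|Y|\ge|J|$, some element of $J$ lies in at most $(w/|J|)\,|Y|$ sets of $Y$.
\end{definition}

Sublists of a $w$-thin list are $w$-thin. By averaging, any list of sets of size at most $w$ is $w$-thin. Thinness is weaker than that, since it allows the $j$th most frequent element to have frequency of order $w/j$, and these frequencies have unbounded sum.

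\begin{theorem}\label{thm:thin}
Let $c\ge2$. If the concatenation of $X$ and $Z$ is $(c\log N)$-thin, then disjoint counting can be solved deterministically in time
\[
N^{2-1/(2^{14}\log c)}\poly(D,\log N).
\]
\end{theorem}

Set
\begin{equation}\label{eq:par}
w=c\log N,\qquad \sigma=\Bigl\lfloor\frac{\log N}{2^{13}\log c}\Bigr\rfloor,\qquad s=2^\sigma,\qquad d=\Bigl\lceil\frac{34w^3}{\sigma^2}\Bigr\rceil .
\end{equation}
We will obtain time $N^2s^{-1/2}\poly(D,\log N)$, which implies the theorem. If $s<\max\{D,256\}$, comparing all pairs already meets this bound. We therefore assume $s\ge\max\{D,256\}$. Since $s\le N^{1/8192}$, this gives $D\le\sqrt N$.

The base case is proved in Appendix~\ref{app:low}.

\begin{lemma}\label{lem:low}
With these parameters, an instance with $k$ sets, where $\sqrt N<k\le N$, over at most $\min\{d,D\}$ elements can be solved in time $(k^2/s)\poly(D,\log N)$.
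\end{lemma}

For $e\in J$ and $J'=J\setminus\{e\}$, the recursive step is the identity
\begin{equation}\label{eq:peel}
\one[A\cap B\cap J=\emptyset]=\one[A\cap B\cap J'=\emptyset]-\one[e\in A]\,\one[e\in B]\,\one[A\cap B\cap J'=\emptyset].
\end{equation}
Algorithm~\ref{alg:peel} applies it to the rarest element. Here $X_e$ and $Z_e$ are the sublists of sets containing $e$. The first call takes $J$ to be the whole universe.

\begin{algorithm}[h]
\caption{For each $A\in X$, count the $B\in Z$ with $A\cap B\cap J=\emptyset$}\label{alg:peel}
\begin{algorithmic}[1]
\Function{Peel}{$X,Z,J$}
\If{$|X|+|Z|\le\sqrt N$} \Return the counts from comparing all pairs \EndIf
\If{$|J|\le d$} \Return the counts from Lemma~\ref{lem:low} on the sets restricted to $J$ \EndIf
\State $e\gets$ an element of $J$ lying in the fewest sets of $X$ and $Z$ together
\State $r\gets\Call{Peel}{X,Z,J\setminus\{e\}}$
\State subtract \Call{Peel}{$X_e,Z_e,J\setminus\{e\}$} from the entries of $r$ indexed by $X_e$
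\State \Return $r$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Correctness follows from \eqref{eq:peel} and does not use thinness.

Give a call on $k$ sets the potential $k^{3/2}$. A branching call with $|J|=j$ has $k>\sqrt N\ge j$, so thinness applies. Its children have $k$ and at most $(w/j)k$ sets. Their total potential is therefore at most $1+(w/j)^{3/2}$ times that of the parent.

Each step decreases $j$ by one, and branching requires $j>d$. By induction, any collection of calls in which none is an ancestor of another has total potential at most $PN^{3/2}$, where
\[
P=\prod_{j>d}\bigl(1+(w/j)^{3/2}\bigr)\le\exp\Bigl(\frac{2w^{3/2}}{\sqrt d}\Bigr)\le\exp\Bigl(\frac{2\sigma}{\sqrt{34}}\Bigr)\le\sqrt s .
\]

We now bound the work, omitting factors $\poly(D,\log N)$. A branching call costs $k\le k^{3/2}$, and there are at most $D$ levels, so these calls cost $PN^{3/2}$ in total. A terminal call with $k\le\sqrt N$ costs $k^2\le N^{1/4}k^{3/2}$. Any other terminal call costs $k^2/s\le(N^{1/2}/s)\,k^{3/2}$. Since $s\le N^{1/4}$, the total is $O(PN^2/s)=O(N^2/\sqrt s)$.
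\end{proof}

In particular, Theorem~\ref{thm:thin} counts orthogonal pairs exactly among vectors with at most $c\log N$ ones, with an exponent that does not depend on the dimension. The algorithm of \cite{cw} obtains this form of exponent when the dimension itself is $c\log N$.

\section{Trained Trees Are Thin}\label{sec:thin}

We now assume that the data is $(\kappa,\Gamma)$-decoupled. Because the tree may be chosen after the data is seen, we need estimates that hold for all paths at once.

\paragraph{Rounding the splits.}
Let $\Delta\ge1$ be an integer bound on the depth. The \emph{type} of a violating half-line $H$ records its feature $j$, its direction, and the integer $\lfloor\Delta\pi_j(H)\rfloor$. There are at most $Q=2f(\Delta+1)$ types. The half-lines of one type are nested. Let $H^-$ be their intersection and $H^+$ their union. Continuity of measure gives $\pi_j(H^+\setminus H^-)\le1/\Delta$.

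For a tuple $\tau$ of $u\le\Delta$ types, let $E_j^\pm$ be the union of the sets $H^\pm$ over the types in $\tau$ that concern feature $j$. Define
\[
\lambda^\pm=\sum_j\pi_j(E_j^\pm),\qquad a^\pm(y)=\#\{j:y_j\in E_j^\pm\}.
\]
Then $\lambda^+\le\lambda^-+1$. For any nodes with these types, the number of features on which $y$ violates one of the nodes lies between $a^-(y)$ and $a^+(y)$.

Apply Definition~\ref{def:dec} with $g_j=t\ge0$ on $E_j^\pm$ and $g_j=1$ elsewhere. Using $1+x\le e^x$ and the convention $0^0=1$, we get
\begin{equation}\label{eq:mgf}
\E\,t^{a^\pm(y)}\le\Gamma\exp\bigl(\lambda^\pm(t^\kappa-1)/\kappa\bigr).
\end{equation}

\begin{lemma}\label{lem:unif}
Let $\xi\in(0,1)$ and $h_u=u\ln(2Q)+\ln(1/\xi)$. With probability at least $1-3\xi$, the following hold for every $1\le u\le\Delta$, every tuple of $u$ types, and every $v\ge1$.
\begin{enumerate}
\item[(a)] If $v$ background rows have $a^-(y)=0$, then $\lambda^-/\kappa\le\ln(2e\Gamma m/v)+h_u/v$.
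\item[(b)] Every set $Y$ of $v$ rows satisfies $\frac{\ln2}{\kappa}\sum_{y\in Y}a^+(y)\le v\bigl(\lambda^+/\kappa+\ln(2\Gamma N)\bigr)+h_u$.
\item[(c)] With $W_y=\min\{2^{a^+(y)},N\}$, we have $\sum_yW_y\le2\sum_y\E W_y+Nh_u$, summing over all $N$ rows.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sum_uQ^ue^{-h_u}\le\xi$, it suffices to show that each statement fails for a fixed tuple with probability at most $e^{-h_u}$.

(a) By \eqref{eq:mgf} with $t=0$ and independence of the rows, $v$ such rows exist with probability at most $(em/v)^v(\Gamma e^{-\lambda^-/\kappa})^v$. If the claimed inequality is false, this is at most $2^{-v}e^{-h_u}$. Sum over $v$.

(b) By \eqref{eq:mgf} with $t=2^{1/\kappa}$, a fixed $Y$ has $\E\prod_{y\in Y}2^{a^+(y)/\kappa}\le(\Gamma e^{\lambda^+/\kappa})^v$. By Markov's inequality it violates (b) with probability at most $(2N)^{-v}e^{-h_u}$. Sum over the at most $N^v$ sets $Y$ and over $v$.

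(c) Since $W_y/N\in[0,1]$, we have $\E e^{W_y/N}\le e^{2\E W_y/N}$. Multiply over the rows and apply Markov's inequality.
\end{proof}

A bound on the mass of the leaf would not suffice for the next lemma. A training procedure can choose its splits so that a leaf containing a background row has extremely small probability. We use the rows in the side branches as well.

\begin{lemma}[Thinness]\label{lem:thin}
Suppose that the conclusions of Lemma~\ref{lem:unif} hold. Put $\beta=\ln(4e\Gamma NQ/\xi)$ and $w=12\kappa\beta$. In every tree of depth at most $\Delta$ whose leaves all contain a background row, and at every leaf $l$, the list of all $N$ sets $V_l(y)$ is $w$-thin.
\end{lemma}

\begin{proof}
Suppose not. Then there are a set $J$ of $j$ features and a set $Y$ of $v\ge j$ rows such that each feature of $J$ is violated by more than $wv/j$ rows of $Y$.

On one feature, the violating half-lines of each direction are nested, so two nodes account for all its violations. For each feature of $J$ we can therefore choose a node violated by more than $wv/(2j)$ rows of $Y$. Of these $j$ nodes, keep the $u=\lceil j/2\rceil$ closest to the root, and consider their tuple of types. They test distinct features, so
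\begin{equation}\label{eq:many}
\sum_{y\in Y}a^+(y)>u\cdot\frac{wv}{2j}\ge\frac{wv}{4}=3\kappa\beta v .
\end{equation}

Consider the subtree that the path enters just after the lowest kept node. It contains the other $j-u$ chosen nodes, so it has at least $j-u+1\ge u$ leaves. Each of these leaves contains its own background row. We thus have $u$ distinct background rows that pass all the kept nodes, and for them $a^-=0$. Lemma~\ref{lem:unif}(a) gives
\[
\lambda^-/\kappa\le\ln(2e\Gamma m)+\ln(2Q)+\ln(1/\xi)\le\beta .
\]
Now apply Lemma~\ref{lem:unif}(b) to $Y$. Since $v\ge u$ and $\lambda^+/\kappa\le\beta+1$,
\[
\sum_{y\in Y}a^+(y)\le\frac{\kappa v}{\ln2}\bigl(\beta+1+\ln(4\Gamma NQ/\xi)\bigr)=\frac{2\kappa\beta v}{\ln2}<3\kappa\beta v .
\]
This contradicts \eqref{eq:many}.
\end{proof}

\section{The \ps{} Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} handles one leaf at a time. All its counting routines are exact, so it can interleave them and keep the first answer. This costs a factor $O(\log 2D)$ over the fastest routine. Every list over $D$ elements is $D$-thin, so values of $c$ beyond $2D$ are never needed.

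\begin{algorithm}[h]
\caption{\ps}\label{alg:main}
\begin{algorithmic}[1]
\For{each leaf $l$ of each tree}
\State compute $V_l(y)$ for every consumer and background row $y$
\For{each counting instance of Lemma~\ref{lem:red}}
\State interleave the following routines until one finishes:
\Statex \hspace{4.5em} comparison of all pairs;
\Statex \hspace{4.5em} the routine of Lemma~\ref{lem:subset};
\Statex \hspace{4.5em} the routine of Theorem~\ref{thm:thin} for each power of two $c\in[2,2D]$
\EndFor
\State add the counts, multiplied by \eqref{eq:shap} and divided by $m$, to the output
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Each tree has at most $1/\rho$ leaves, so we may take $\Delta=\lfloor1/\rho\rfloor$. Apply Lemma~\ref{lem:unif} with $\xi=\eta/3$. Then $h_D=O\bigl(D\log(2f/(\rho\eta))\bigr)$.

If $\rho m<h_D$, comparing all pairs costs $O(nmD)=O(NDh_D/\rho)$ per instance, which is within the claimed bound.

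Otherwise fix a leaf and take the tuple of types of its whole path. At least $\rho m\ge h_D$ background rows pass this path. By Lemma~\ref{lem:unif}(a),
\[
\lambda^+/\kappa\le\ln(2e\Gamma/\rho)+2\le\ln R,\qquad R=41\Gamma/\rho .
\]
By \eqref{eq:mgf} with $t=2$, we have $\E W_y\le\Gamma R^{2^\kappa-1}$. Lemma~\ref{lem:unif}(c) now gives
\[
\sum_y\min\{2^{|V_l(y)|},N\}\le2N\Gamma R^{2^\kappa-1}+Nh_D .
\]
Lemmas~\ref{lem:red} and~\ref{lem:subset} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
A tree with no empty leaf has depth less than $m$, so we may take $\Delta=N$. Apply Lemma~\ref{lem:unif} with $\xi=1/(3N)$. Since $f,\Gamma\le N^\gamma$, we have $\beta=O(\gamma\log N)$. By Lemma~\ref{lem:thin}, the violation sets at every leaf form a $(c\log N)$-thin list with $c=O(\kappa\gamma)$. The same holds for each sublist used in Lemma~\ref{lem:red}. Apply Theorem~\ref{thm:thin} to each instance.
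\end{proof}

\section{Further Consequences and Limits}\label{sec:more}

Theorem~\ref{thm:thin} is a worst-case statement, so it also gives results with no assumption on the distribution or on the leaves. The first applies to one-hot and bag-of-words data with short rows.

\begin{corollary}[Sparse rows]
Let $c\ge2$, and suppose that any two rows differ in at most $c\log N$ features. For every ensemble, exact Background SHAP can be computed deterministically in time $N^{2-1/O(\log c)}\,TL\poly(D,\log N)$.
\end{corollary}

\begin{proof}
Put $w=c\log N$ and fix a row $y_0$. Every set $V_l(y)$ differs from $V_l(y_0)$ in at most $w$ elements. If $|V_l(y_0)|>2w$, any two violation sets intersect, and the leaf contributes nothing. Otherwise all the sets have size at most $3w$, so Theorem~\ref{thm:thin} applies.
\end{proof}

\begin{corollary}[Banzhaf values]\label{cor:banz}
Let $K\ge2$. For arbitrary data and every ensemble, all Background Banzhaf values can be computed deterministically to additive error $N^{-K}\sum_l|\omega_l|$ in time $N^{2-1/O(\log K)}\,TL\poly(D,\log N)$.
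\end{corollary}

\begin{proof}
For Banzhaf values, the weights in \eqref{eq:shap} become $\pm\omega_l2^{1-a-b}$. At each leaf, discard the rows with more than $w=\lceil K\log N\rceil$ violated features. This changes the leaf's contribution to each value by at most $|\omega_l|2^{-w}$. The remaining list is $w$-thin.
\end{proof}

We turn to the role of the assumptions. The OV conjecture states that for every $\delta>0$ there is a $c$ such that no $O(n^{2-\delta})$-time algorithm detects an orthogonal pair between two lists of $n$ vectors in $\{0,1\}^{c\log n}$. Several related hypotheses have recently been refuted (see \cite{bg}). None of our upper bounds relies on this conjecture.

\begin{proposition}\label{prop:ov}
Assume the OV conjecture. For every $\delta>0$ there is a $C$ such that, whenever $\kappa\gamma\ge C$, no algorithm solves the instances of Theorem~\ref{thm:sub} in time $N^{2-\delta}\poly(T,L,\log N)$.
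\end{proposition}

\begin{proof}
Take an OV instance in dimension $k=c\log n$, and use binary features $0,\dots,k$. Let the tree be a chain whose last leaf requires $y_j<1/2$ for every $j$. Give this leaf weight one and all other leaves weight zero.

The consumers are the rows $(0,x)$ for $x$ in the first list. The background consists of the rows $(1,z)$ for $z$ in the second list, the zero vector, and all unit vectors. Every leaf then contains a background row. By \eqref{eq:shap}, $m\phi_0(0,x)$ equals $1/(\|x\|_1+1)$ plus one positive term for each $z$ orthogonal to $x$. The SHAP values therefore decide the instance.

Let each $\pi_j$ be uniform on $\{0,1\}$. Then $g_j(y_j)\le(2\int g_j^\kappa d\pi_j)^{1/\kappa}$, so any fixed binary dataset is $(\kappa,2^{(k+1)/\kappa})$-decoupled. We have $2^{(k+1)/\kappa}\le N^\gamma$ once $\kappa\gamma\ge c+1$. Choose $c$ from the conjecture for the saving $\delta/2$.
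\end{proof}

The same reduction shows that an algorithm linear in $n+m$ and polynomial in $D$ on all inputs would refute the conjecture. It also shows why empty leaves matter. Omit the padding rows, and draw the OV vectors with independent bits of a common density. The dataset is then $(1,2)$-decoupled. Extending Theorem~\ref{thm:sub} to trees with empty leaves would thus solve average-case OV with a saving independent of the dimension, which is not known \cite{aaz}.

\section{Conclusion}

On weakly dependent data, the exponent of exact Background SHAP is controlled by how the leaves are populated, and depth enters only through a polynomial factor. A lower bound on the fraction of rows in each leaf gives linear time. A single background row per leaf gives truly subquadratic time.

These results do not settle the question of \cite{hd} for arbitrary inputs. Our data assumption does not cover a strong factor shared by many features, or general mixtures. The bounds are also asymptotic, and we report no experiments. The routine behind Theorem~\ref{thm:lin} is elementary, but Theorem~\ref{thm:sub} uses fast matrix multiplication and has a very small unoptimized saving.

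One question left open is whether Corollary~\ref{cor:banz} holds for Shapley values. When one violation set is small, the weights \eqref{eq:shap} decay only polynomially in the size of the other, so large sets cannot simply be discarded.

\appendix
\section{Disjoint Counting in Low Dimension}\label{app:low}

We prove Lemma~\ref{lem:low} by the method of \cite{cw}, using two published results.
\begin{itemize}
\item \emph{Small-bias families} \cite{aghp}. For a universe of at most $s$ elements, with $s$ a power of two, one can construct in time $O(s^7)$ a multiset $\mathcal R$ of at most $64s^4$ subsets such that $\bigl|\sum_{R\in\mathcal R}(-1)^{|R\cap C|}\bigr|\le|\mathcal R|/(4s)$ for every nonempty set $C$.
\item \emph{Rectangular multiplication} \cite{cop}, in the form of \cite[Theorem 2.1]{bg}. A $p\times r$ matrix and an $r\times p'$ matrix with word-size integer entries can be multiplied in time $pp'$ times a polylogarithmic factor, provided that $r\le\min\{p,p'\}^{1/6}$.
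\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
The universe has at most $D\le s$ elements, so the family $\mathcal R$ is available. Split $Z$ into at most $\lceil k/s\rceil$ groups of at most $s$ sets. For $A\in X$ and a group $G$, define
\[
\Sigma(A,G)=\sum_{B\in G}\sum_{R\in\mathcal R}(-1)^{|R\cap A\cap B|}.
\]
A set $B$ disjoint from $A$ contributes exactly $|\mathcal R|$. Any other set contributes at most $|\mathcal R|/(4s)$ in absolute value. Rounding $\Sigma(A,G)/|\mathcal R|$ therefore gives the number of sets in $G$ disjoint from $A$.

Put $\ell=6\sigma$. Since $s\ge256$, we have $|\Sigma(A,G)|\le64s^5<2^{\ell-1}$, so it suffices to know $\Sigma(A,G)$ modulo $2^\ell$. Expanding $(-1)^{|C|}=(1-2)^{|C|}=\sum_{S\subseteq C}(-2)^{|S|}$ gives
\[
\Sigma(A,G)\equiv\sum_{|S|<\ell}\one[S\subseteq A]\cdot\Bigl((-2)^{|S|}\,\#\{R\in\mathcal R:S\subseteq R\}\,\#\{B\in G:S\subseteq B\}\Bigr)\pmod{2^\ell}.
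\]
This is a product of a matrix indexed by $(A,S)$ and a matrix indexed by $(S,G)$. We reduce the entries modulo $2^\ell$.

It remains to bound the inner dimension $r$. From \eqref{eq:par} we have $d\ge\ell$ and $w/\sigma\le2^{14}c\log c\le2^{14}c^2$. Hence $ed/\ell\le16(w/\sigma)^3\le2^{46}c^6\le c^{52}$, and
\[
r\le(ed/\ell)^\ell\le c^{312\sigma}\le N^{312/8192}\le N^{0.04}.
\]
On the other hand $k/s\ge N^{0.49}$, so $r\le(k/s)^{1/6}$. After padding the outer dimensions to $k$ and $\lceil k/s\rceil$, the product takes time $(k^2/s)\poly(\log N)$.

Constructing $\mathcal R$ and the two matrices takes $O\bigl(s^7+(k+|\mathcal R|)rD\bigr)=O(k^2D/s)$ time. Finally, for each $A$, add the rounded counts over all groups.
\end{proof}

\end{document}
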